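\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\Ra}{\mathcal{R}}
\newcommand{\To}{\mathcal{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{Exponential lower bounds for alternating projections and for continuous methods of complex frequency estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the worst case of Cadzow's method, which fits $k$ complex exponentials to sampled data by alternating projections between rank $k$ matrices and Hankel matrices. For square matrices of every order $N\ge k+2$, and for rectangular matrices of any fixed aspect ratio, halving the residual can take exponentially many iterations in $k$. For even $N$ and $k=N-2$ we determine the worst case up to polynomial factors. The number of iterations is $\gamma^{2N}$ and the error is $\gamma^N$ times the optimal one, where $\gamma=3.2099\ldots$. We also prove that, for any number of samples larger than $2k$, every continuous method for fitting $k$ exponentials amplifies noise by a factor exponential in $k$.
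\end{abstract}

\section{Introduction}
This paper concerns the cost and the accuracy of methods that replace a sampled function by a sum of $k$ complex exponentials. Such a sum generates a Hankel matrix of rank at most $k$. One may therefore try to remove noise by truncating the singular value decomposition, averaging along the anti-diagonals, and repeating. This is Cadzow's method \cite{Cadzow}. We ask how many iterations it needs, and how its error compares with that of the best approximation.

The general theory of alternating projections on nonconvex sets gives convergence under various regularity assumptions, with constants that depend on the point of convergence, cf.\ \cite{AC,LM,ZL}. Andersson, Carlsson and Ivert \cite{ACI} applied such a theorem to Hankel matrices. They showed that, for data close enough to a generic sum of $k$ exponentials, the iteration converges linearly to an almost optimal limit. They also raised the question of concrete values for the constants, and their simulations indicate that a few iterations give an almost optimal result. It is known that the limit is usually not exactly optimal \cite{CFP,DeMoor}. For $k=1$, Knirsch, Petz and Plonka \cite{KPP} proved convergence from every starting point and gave an example where the method fails completely. To our knowledge, no superpolynomial lower bound in $k$ has been published, either for the number of iterations or for the ratio between the error and the optimal error.

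We show that both quantities grow exponentially. In Section \ref{zero} we construct a signal which is exponentially close to a sum of $k=N-2$ exponentials, and which every iteration multiplies by a number exponentially close to one. The iterates tend to zero, so the whole signal is lost. An upper bound with the same exponent holds for all data. In Sections \ref{square} and \ref{rect} we prove exponential lower bounds for the number of iterations when the matrix is arbitrarily large compared to $k$. For rectangular matrices the bound survives errors in each step that are as large as the residual itself.

Finally, we ask whether some other method could be both accurate and continuous in the data. Continuous selections of near-best approximations have been studied by Kainen, K\r{u}rkov\'a and Vogt \cite{KKV}, Tsar'kov \cite{Tsarkov} and, for generalized rational functions, Rjutin \cite{Rjutin}. The negative results of this kind that we know of exclude approximation factors close to one. In Section \ref{cont} we exclude every factor below $e^{ck}$, in all $\ell^p$-norms and for every number of samples larger than $2k$. The obstruction is topological and does not depend on the cost of the method.

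\section{Preliminaries}
Section \ref{s1} fixes the notation, Section \ref{s2} describes the iteration, and Section \ref{s3} lists the classical results that we need. The letters $c,C,k_0$ denote positive constants whose values may change. They are absolute, except in Section \ref{rect}.

\subsection{Hankel matrices and sums of exponentials}\label{s1}
Indices start at zero. For matrices, $\|\cdot\|$ is the Frobenius norm and $\sigma_1\ge\sigma_2\ge\ldots$ are the singular values. A sequence $f\in\C^n$ with $n=L+M-1$ generates the $L\times M$ Hankel matrix $Hf(j,l)=f(j+l)$. If $\omega(t)$ is the length of anti-diagonal $t$, then $\|Hf\|^2=\sum_t\omega(t)|f(t)|^2$. We let $\Ha$ be the space of Hankel matrices, $\Ra_k$ the set of matrices of rank at most $k$, and $\Ha_k=\Ha\cap\Ra_k$. Except in Section \ref{rect}, we take $L=M=N$.

Let $\E_k$ be the set of $f\in\C^n$ for which there is a nonzero polynomial $p(z)=\sum_{j=0}^kp_jz^j$ with
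\begin{equation}\label{rec}
\sum_{j=0}^kp_jf(t+j)=0,\qquad 0\le t<n-k.
\end{equation}
This is the closure of the set of sums $\sum_{j=1}^kc_jz_j^t$. For $k<\min(L,M)$ we have $\Ha_k=H\E_k$, see \cite{HR}.

\subsection{The iteration}\label{s2}
Let $P_\Ha$ be the orthogonal projection onto $\Ha$, and let $P_{\Ra_k}A$ be a closest point to $A$ in $\Ra_k$. By the Eckart--Young theorem this point is unique if $\sigma_k(A)>\sigma_{k+1}(A)$. A square Hankel matrix is complex symmetric, so it has a Takagi factorization $A=\sum_m\sigma_mu_mu_m^T$ with orthonormal $u_m$. As in \cite{ACI}, we then obtain $P_{\Ra_k}A$ by keeping the first $k$ terms. None of our lower bounds depends on how ties are broken. Put
$$R(A)=A-P_{\Ra_k}A,\qquad \rho(A)=\|R(A)\|=\dist(A,\Ra_k).$$
Starting from $A_0\in\Ha$, the method computes
\begin{equation}\label{iter}
A_{j+1}=P_\Ha P_{\Ra_k}A_j=A_j-P_\Ha R(A_j).
\end{equation}
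Since $A_{j+1}-P_{\Ra_k}A_j=R(A_j)-P_\Ha R(A_j)$, we have
\begin{equation}\label{descent}
\rho(A_{j+1})^2\le\rho(A_j)^2-\|P_\Ha R(A_j)\|^2.
\end{equation}
The \emph{halving time} of $A_0\notin\Ha_k$ is the first $j$ with $\rho(A_j)\le\rho(A_0)/2$. If $A_j\to A_\infty$, the \emph{error ratio} is $\|A_\infty-A_0\|/\dist(A_0,\Ha_k)$.

\subsection{Polynomials and moments}\label{s3}
Let $\mathsf G=1-3^{-2}+5^{-2}-\ldots$ be Catalan's constant and put $\gamma=e^{4\mathsf G/\pi}=3.2099\ldots$. Write $\|a\|_\T$ for the maximum modulus of a polynomial on the unit circle. Boyd \cite{Boyd} proved that
\begin{equation}\label{boyd}
\|a\|_\T\|b\|_\T\le\gamma^{\deg(ab)/2}\|ab\|_\T
\end{equation}
for all nonzero complex polynomials $a$ and $b$.

We also use the following facts about moments, see \cite{KS}. If $Hf$ is a real positive definite $N\times N$ matrix, then $f(t)=\int x^t\,d\nu(x)$ for a positive measure $\nu$ on $\R$ with $N$ atoms. For a probability measure $\mu$ on $\T$, put $\hat\mu(j)=\int\bar\xi^j\,d\mu(\xi)$. The set $\mathcal C$ of all vectors $(\hat\mu(1),\ldots,\hat\mu(k))$ is a compact convex subset of $\C^k$ with $0$ in its interior. By Carath\'eodory's theorem, each boundary point of $\mathcal C$ comes from exactly one probability measure, and this measure has at most $k$ atoms. By moving the last coordinate to the boundary, we see that every positive measure on $\T$ shares its moments of order $|j|\le k-1$ with a positive measure that has at most $k$ atoms.

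\section{A signal that is projected to zero}\label{zero}
\begin{theorem}\label{t1}
Let $N\ge4$ and $k=N-2$.
\begin{itemize}
\item[$(i)$] For every $A_0\in\Ha$, the sequence (\ref{iter}) converges to some $A_\infty\in\Ha_k$, and
$$\rho(A_{j+1})^2\le\big(1-N^{-2}\gamma^{2-2N}\big)\rho(A_j)^2,\qquad \|A_\infty-A_0\|\le2N\gamma^{N-1}\rho(A_0).$$
\item[$(ii)$] If $N$ is even, there is a real positive definite $A_0\in\Ha$ with $\|A_0\|=1$ and $\sigma_k(A_0)>\sigma_{k+1}(A_0)$ such that
$$0<\rho(A_0)\le\dist(A_0,\Ha_k)\le23N^3\gamma^{1-N},\qquad A_j=\big(1-\rho(A_0)^2\big)^jA_0.$$
\end{itemize}
Consequently, for even $N$ the worst halving time is $\gamma^{2N+O(\log N)}$ and the worst error ratio is $\gamma^{N+O(\log N)}$.
\end{theorem}

The matrix in $(ii)$ solves an extremal problem, suggested by the work of Beckermann \cite{Beckermann}. He showed that the least condition number of a positive definite Hankel matrix is $\gamma^{N+O(\log N)}$.

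\begin{lemma}\label{l1}
Let $N\ge4$ be even and $k=N-2$. Let $A$ maximize the smallest eigenvalue $\lambda(A)$ among the real Hankel matrices with $\|A\|\le1$. Then $A$ is positive definite, $\|A\|=1$, $\sigma_k(A)>\sigma_{k+1}(A)$ and $P_\Ha R(A)=\rho(A)^2A$.
\end{lemma}
\begin{proof}
The maximum is positive, as the Hilbert matrix shows. Since $\lambda$ is positively homogeneous, all maximizers have norm one. Since $\lambda$ is concave, they form a convex set. Hence $A$ is unique.

Let $S=\diag((-1)^j)$ and let $F$ be the matrix that reverses the order of the coordinates. Conjugation by $S$ or $F$ preserves $\Ha$, the norm and the spectrum, so $A$ commutes with both. Let $\mathcal S$ be the space of real Hankel matrices that commute with $S$ and $F$. A matrix in $\mathcal S$ is the direct sum of its blocks with even and with odd indices. As $N$ is even, $F$ interchanges these blocks, so they have the same eigenvalues.

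We claim that the smallest eigenvalue of the even block $A_e$ of $A$ is simple. Let $A$ be the moment matrix of a measure $\nu$ with $N$ atoms. Then $A_e$ is the moment matrix of the image of $\nu$ under $x\mapsto x^2$, which has at least $N/2$ atoms in $[0,\infty)$. The orthonormal polynomials $p_0,\ldots,p_{N/2-1}$ of this measure have only positive zeros, so their coefficients are nonzero and alternate in sign. Identifying polynomials with coefficient vectors, we have $A_e^{-1}=\sum_mp_mp_m^T$. Thus all the numbers $(-1)^{j+l}A_e^{-1}(j,l)$ are positive, and the claim follows from Perron's theorem.

Hence $\lambda(A)$ has multiplicity exactly two, and $\sigma_k(A)>\sigma_{k+1}(A)$. If $\Pi$ is the projection onto the eigenspace, then $R(A)=\lambda(A)\Pi$. For $G\in\mathcal S$ we have
$$\lambda(A+tG)=\lambda(A)+\tfrac t2\langle\Pi,G\rangle+O(t^2).$$
If also $G\perp A$, then $\|A+tG\|=1+O(t^2)$, and maximality gives $\langle\Pi,G\rangle=0$. Now $\Pi$ commutes with $S$ and $F$, so $P_\Ha\Pi\in\mathcal S$. It follows that $P_\Ha\Pi=\langle\Pi,A\rangle A=2\lambda(A)A$. Since $\rho(A)^2=2\lambda(A)^2$, the lemma is proved.
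\end{proof}

The condition number only controls the distance to $\Ra_k$. The next lemma gives an approximation that is also Hankel.

\begin{lemma}\label{l2}
Let $N\ge4$ be even, and let $A=Hf$ be real and positive definite with $\|A\|=1$. Then $\dist(A,\Ha_{N-2})\le23N^3\gamma^{1-N}$.
\end{lemma}
\begin{proof}
Put $d=N-1$. The zeros of $1+z^{2d}$ in the upper half-plane are $\zeta_m=ie^{i\pi m/d}$, $|m|\le(d-1)/2$. Let $b(z)=\prod_m(z-\bar\zeta_m)$, so that $|b(x)|^2=1+x^{2d}$ for real $x$. We have $|\zeta_l-\bar\zeta_m|=2\cos\frac{\pi(l+m)}{2d}$. The midpoint rule overestimates the integral of a concave function, and hence
$$\log|b(\zeta_0)|\ge\frac d\pi\int_{-\pi/2}^{\pi/2}\log\Big(2\cos\frac\theta2\Big)\,d\theta=\frac{2\mathsf Gd}{\pi}.$$
Moreover $|b(\zeta_{\pm1})/b(\zeta_0)|=\cos\frac{\pi(d+1)}{4d}\big/\cos\frac{\pi(d-1)}{4d}\ge\frac12$. The polynomials
$$h_\pm(z)=b(z)\,\frac{z-\zeta_{\mp1}}{z+i}$$
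have degree $d$ and vanish at $\bar\zeta_1$, $\bar\zeta_{-1}$ and $\zeta_{\mp1}$. Since $|\zeta_1-\zeta_{-1}|\ge4/d$, they satisfy
\begin{equation}\label{hpm}
|h_\pm(\zeta_{\pm1})|^2\ge\gamma^d/d^2,\qquad |h_\pm(x)|^2\le2(1+x^{2d})\quad(x\in\R).
\end{equation}

Let $\nu$ be a measure with $N$ atoms and moments $f$. Let $q$ be the monic quartic with zeros $\zeta_{\pm1},\bar\zeta_{\pm1}$, which is positive on $\R$. Take the Gauss quadrature rule with $N-2$ nodes for $q\,d\nu$, and divide its weights by the values of $q$. This gives a positive measure $\nu'$ with $N-2$ atoms, such that $\nu-\nu'$ annihilates the multiples of $q$ of degree at most $2d$. Therefore
\begin{equation}\label{four}
\int p\,d(\nu-\nu')=\sum_\pm\big(\alpha_\pm p(\zeta_{\pm1})+\bar\alpha_\pm p(\bar\zeta_{\pm1})\big),\qquad\deg p\le2d,
\end{equation}
for some $\alpha_\pm\in\C$. Fix a sign, and let $u$ be the real polynomial with $u(x)=2\re(e^{i\theta}h_\pm(x))$ on $\R$. With $p=u^2$ and a suitable $\theta$, (\ref{four}) and (\ref{hpm}) give
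$$2|\alpha_\pm|\,|h_\pm(\zeta_{\pm1})|^2=\int u^2\,d(\nu-\nu')\le\int u^2\,d\nu\le8\big(f(0)+f(2d)\big)\le8\sqrt2.$$
Thus $|\alpha_\pm|\le4\sqrt2\,d^2\gamma^{-d}$. The Hankel matrix generated by $\zeta^t$ has norm $N$ when $|\zeta|=1$. By (\ref{four}), the moment matrix of $\nu'$ therefore lies within $16\sqrt2\,Nd^2\gamma^{-d}$ of $A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Part $(ii)$ follows from the two lemmas and the homogeneity of (\ref{iter}). For $(i)$, let $A\in\Ha\setminus\Ha_k$ and write $R(A)=s_1u_1u_1^T+s_2u_2u_2^T$ with orthonormal $u_1,u_2$ and $s_1,s_2\ge0$. Put
$$a=\sqrt{s_1}\,u_1+i\sqrt{s_2}\,u_2,\qquad b=\sqrt{s_1}\,u_1-i\sqrt{s_2}\,u_2.$$
Then $R(A)=\frac12(ab^T+ba^T)$, so the anti-diagonal sums $r(t)$ of $R(A)$ are the coefficients of the polynomial $a(z)b(z)$. We have $\|P_\Ha R(A)\|^2=\sum|r(t)|^2/\omega(t)$ and $\sum\omega(t)=N^2$. By (\ref{boyd}) and the Cauchy--Schwarz inequality,
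$$\rho(A)\le s_1+s_2=\|a\|\|b\|\le\gamma^{N-1}\sum_t|r(t)|\le N\gamma^{N-1}\|P_\Ha R(A)\|.$$
Together with (\ref{descent}) this gives the first estimate. Writing $\rho_j=\rho(A_j)$, we also get
$$\|A_{j+1}-A_j\|\le N\gamma^{N-1}\,\frac{\rho_j^2-\rho_{j+1}^2}{\rho_j}\le2N\gamma^{N-1}(\rho_j-\rho_{j+1})$$
as long as $\rho_j>0$. Summation proves convergence and the second estimate.
\end{proof}

The mechanism can be checked by hand for $N=4$, where each iteration multiplies $f=(3,0,1,0,1,0,3)$ by $1-(3-2\sqrt2)/6$. It is essential that two singular values are discarded. If $k=N-1$, then $R(A)=aa^T$ and
$$N\|P_\Ha R(A)\|^2\ge\|a\|_{L^4(\T)}^4\ge\rho(A)^2,$$
so the same proof gives a halving time $O(N)$ and an error ratio of at most $2\sqrt N$.

\section{Square matrices of arbitrary size}\label{square}
In applications $N$ is usually much larger than $k$. We now show that the halving time remains exponential.

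\begin{theorem}\label{t2}
Let $k_0\le k\le N-2$. There is a nonempty open set of matrices $A_0\in\Ha$ whose halving time exceeds $e^{ck}$, and for which $\sigma_k(A_j)>\sigma_{k+1}(A_j)$ whenever $j\le e^{ck}$.
\end{theorem}

By reversing the order of the columns we may work with Toeplitz matrices. Let $\To$ be the real space of Hermitian Toeplitz matrices. As long as $\sigma_k>\sigma_{k+1}$, the iteration preserves $\To$ and has the form $T_{j+1}=T_j-P_\To R(T_j)$. The following lemma, proved in the appendix, reduces the problem to finding one very short step.

\begin{lemma}\label{l3}
Suppose that $T\in\To$ satisfies $\sigma_k(T)\ge7/2$, $\sigma_{k+1}(T)\le3/2$ and $\|P_\To R(T)\|\le\epsilon$, where $0<\epsilon\le1/16$. Then there is $T_0\in\To$ whose iterates satisfy $\|T_j-T\|\le\sqrt\epsilon$ for $0\le j\le1/(14\sqrt\epsilon)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t2}]
We use the Fourier basis $e_m(t)=N^{-1/2}e^{2\pi imt/N}$, $-N/2<m\le N/2$, in which circulant matrices are diagonal. Put $r=\lfloor k/9\rfloor$ and $B=k+2-r$. Split the indices into
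$$I=\{0,\ldots,r-1\},\qquad I'=\{m:-B/2<m\le B/2\}\setminus I,$$
and the remaining set $J$. Then $|I'|=k+2-2r$, $|J|\ge r$, and $|m|\ge4r$ for $m\in J$. Let $P_I$ and $P_{I'}$ be the orthogonal projections onto the corresponding spans of basis vectors.

Let $D=\diag(t/N)_{t=0}^{N-1}$, and let $Z$ be its $I\times J$ block in the Fourier basis:
$$Z(l,m)=e_l^*De_m=\frac{e^{-\pi i(m-l)/N}}{2iN\sin(\pi(m-l)/N)}.$$
In particular $|Z(l,m)|\le1/|m|$. Put $x_l=\tan(\pi l/N)$ and $y_m=\cot(\pi m/N)$. The addition formula for the sine shows that $Z$ is the Cauchy matrix $(1-x_ly_m)^{-1}$ with rows and columns multiplied by nonzero numbers. Hence $Z$ has rank $r$, and $Z-\diag(x)Z\diag(y)$ has rank one. Convexity of the tangent gives $|x_ly_m|\le1/4$. As in \cite{BT}, we conclude that
$$\sigma_{j+1}(Z)\le\sigma_j\big(\diag(x)Z\diag(y)\big)\le\tfrac14\sigma_j(Z).$$
Thus $\tau=\sigma_r(Z)$ satisfies
\begin{equation}\label{tau}
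0<\tau\le4^{1-r},\qquad\sigma_{r-1}(Z)\ge4\tau.
\end{equation}
Let $a$ and $b$ be unit vectors, with Fourier coordinates $a_m$ and $b_m$ supported in $I$ and $J$ respectively, such that $Zb=\tau a$ and $Z^*a=\tau b$.

The commutator of $D$ with a circulant matrix is Toeplitz, so
$$T_\Lambda=i[D,P_I]+\Lambda P_{I'}$$
belongs to $\To$ for real $\Lambda$. Its compression to the indices $I\cup J$ is $W=\left(\begin{smallmatrix}0&-iZ\\iZ^*&0\end{smallmatrix}\right)$, whose nonzero eigenvalues are $\pm\sigma_j(Z)$, $1\le j\le r$. Let $\Lambda\to\infty$. By the Schur complement formula, $(z-T_\Lambda)^{-1}\to(z-W)^{-1}\oplus0$ locally uniformly outside the spectrum of $W$. Hence $|I'|$ eigenvalues tend to infinity and the others tend to those of $W$. Since $|I'|+2(r-1)=k$, we obtain
\begin{equation}\label{limit}
\sigma_k(T_\Lambda)\to\sigma_{r-1}(Z),\qquad\sigma_{k+1}(T_\Lambda)\to\tau,\qquad R(T_\Lambda)\to R_\infty=i\tau(ba^*-ab^*).
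\end{equation}

We next show that $R_\infty$ is almost orthogonal to $\To$. Let $G(s,t)=g(s-t)$ be a matrix in $\To$ of norm one. We can write $G=C_1+[D,C_2]$ with circulant $C_1$ and $C_2$, where the first column of $C_2$ has the entries $0$ and $g(t)-g(t-N)$, $0<t<N$. Let $\psi_m$ be the eigenvalue of $C_2$ at $e_m$. Diagonal number $t$ has length $u=N-|t|$, and $|e^{2\pi imt/N}-1|\le C(|m|u/N)^{1/8}$. The Cauchy--Schwarz inequality gives
$$|\psi_m-\psi_0|\le\sum_{0<|t|<N}|g(t)|\,|e^{2\pi imt/N}-1|\le C|m|^{1/8}\Big(\sum_{u=1}^N\frac{(u/N)^{1/4}}u\Big)^{1/2}\le C|m|^{1/8}.$$
Since $a^*C_1b=0$, we have
\begin{equation}\label{key}
a^*Gb=a^*DC_2b-a^*C_2Db=\tau\sum_m\big(|b_m|^2-|a_m|^2\big)(\psi_m-\psi_0).
\end{equation}
From $b=Z^*a/\tau$ we get $|b_m|\le\sqrt r/(\tau|m|)$. Splitting the sum at $|m|=\tau^{-3}$ and using (\ref{tau}), we find
$$\sum_m\big(|a_m|^2+|b_m|^2\big)|m|^{1/8}\le r^{1/8}+\tau^{-3/8}+Cr\tau^{5/8}\le C\tau^{-3/8}.$$
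As $|\langle R_\infty,G\rangle|\le2\tau|a^*Gb|$, it follows from (\ref{key}) that $\|P_\To R_\infty\|\le C\tau^{13/8}$. This is less than $\tau^{3/2}$ for $k\ge k_0$.

By (\ref{tau}) and (\ref{limit}), we can now fix $\Lambda$ so large that $T=T_\Lambda/\tau$ satisfies $\rho(T)\ge1$ and the assumptions of Lemma \ref{l3} with $\epsilon=\sqrt\tau$. For $j\le\tau^{-1/4}/14$, the resulting iterates lie within $1/4$ of $T$. Hence $\sigma_k(T_j)>\sigma_{k+1}(T_j)$ and $\rho(T_j)\ge\frac35\rho(T_0)$. By (\ref{tau}) the number of these steps exceeds $e^{ck}$. Each of them is continuous in a neighborhood of the orbit, so the conclusion holds on an open set.
\end{proof}

\section{Rectangular Hankel matrices}\label{rect}
The open sets in Theorem \ref{t2} may be extremely small. For rectangular matrices the residual has a wide plateau, which gives a stronger obstruction. In this section the constants depend on a number $\kappa>1$.

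\begin{theorem}\label{t3}
Let $M\ge\kappa L$ and $k_0\le k<L$. There is an $L\times M$ Hankel matrix $A_*$ with $\rho_*=\rho(A_*)>0$ such that
$$\rho(A)\ge\tfrac23\rho_*\quad\text{for all }A\in\Ha\text{ with }\|A-A_*\|\le e^{ck}\rho_*.$$
\end{theorem}
\begin{proof}
Choose $0<\eta<1/4$ so small that
\begin{equation}\label{eta}
2\eta+\frac{2(1+\eta)}{1-2\eta}\le\frac{3+\kappa}2.
\end{equation}
Put $Y=(1+\eta)L$ and $v_s(t)=e^{2\pi ist/Y}$. The matrix $K=H(v_0+\ldots+v_{k-1})$ has rank $k$. Let $Q_1$ and $Q_2$ be the orthogonal projections onto $\ker K^*$ and $\ker K$, and define $\mathcal QG=Q_1GQ_2$ for $G\in\Ha$. We first prove that the smallest nonzero singular value $\epsilon$ of $\mathcal Q$ is at most $e^{-ck}$.

Let $\eta k\le s\le(1-\eta)k$. Put $\alpha=L/Y$, $\beta=(1-\alpha)/4$ and $m=\lfloor\beta\eta k\rfloor\ge2$. Let $\chi$ be the indicator function of $[-\beta,\alpha+\beta]$, convolved $m$ times with the uniform probability density on $[-\beta/m,\beta/m]$. Then $\chi=1$ on $[0,\alpha]$, the support of $\chi$ is an interval of length one, and $|\hat\chi(y)|\le(m/(2\pi\beta|y|))^m$. Expanding $\chi(x)e^{2\pi isx}$ in a Fourier series on this interval, we get
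$$\Big|v_s(t)-\sum_{j=0}^{k-1}\hat\chi(j-s)v_j(t)\Big|\le\sum_{|j-s|\ge\eta k}|\hat\chi(j-s)|\le Ck(2\pi)^{-m},\qquad0\le t<L.$$
The restrictions of $v_0,\ldots,v_{k-1}$ to $0\le t<L$ span the range of $K$. Hence
\begin{equation}\label{hidden}
\|\mathcal QHv_s\|\le e^{-ck}\sqrt{LM}.
\end{equation}

We now choose $s$ so that $Hv_s$ is far from $\ker\mathcal Q$. Let $p(z)=\prod_{j=0}^{k-1}(z-e^{2\pi ij/Y})$. The coefficient vectors of the multiples of $p$ of degree less than $L$ and $M$ belong to $\ker K^T$ and $\ker K$, respectively. So if $\mathcal QHg=0$, then $g$ satisfies the recursion (\ref{rec}) of order $2k$ with polynomial $p^2$. Thus $\dim\ker\mathcal Q\le2k$. Let $E=\{t:\omega(t)\ge\eta L\}$, which has at least $n-2\eta L$ elements. Let $\Pi$ be the orthogonal projection in $\ell^2(E)$ onto the restrictions of the sequences $g$ with $\mathcal QHg=0$. By Parseval's identity,
$$\int_0^Y\|\Pi v_s\|_{\ell^2(E)}^2\,ds\le2kY.$$
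Hence some $s\in[\eta k,(1-\eta)k]$ satisfies $\|\Pi v_s\|^2_{\ell^2(E)}\le2Y/(1-2\eta)$. For this $s$, (\ref{eta}) and $n+1\ge(1+\kappa)L$ give
$$\dist(Hv_s,\ker\mathcal Q)^2\ge\eta L\Big(n-\frac{3+\kappa}2L\Big)\ge cLM.$$
Together with (\ref{hidden}) this proves that $\epsilon\le e^{-ck}$.

Choose $G_*\in\Ha$ of norm one with $\mathcal Q^*\mathcal QG_*=\epsilon^2G_*$. Then $\|\mathcal QG\|\ge\epsilon|\langle G,G_*\rangle|\ge\frac78\epsilon$ whenever $G\in\Ha$ and $\|G-G_*\|\le\frac18$. Near $K$ the set $\Ra_k$ is a smooth manifold, and $G\mapsto Q_1GQ_2$ is the projection onto its normal space at $K$. Consequently
$$\rho(\Lambda K+G)=\Lambda\rho(K+G/\Lambda)\to\|\mathcal QG\|\qquad(\Lambda\to\infty),$$
uniformly for $\|G\|\le2$. Fix $\Lambda$ so that the difference is at most $\epsilon/8$, and put $A_*=\Lambda K+G_*$. Then $\rho_*\le\frac98\epsilon$, while $\rho(A)\ge\frac34\epsilon$ for all $A\in\Ha$ within $1/8$ of $A_*$. Since $1/8\ge\rho_*/(9\epsilon)$, the theorem follows.
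\end{proof}

To see the consequence for the iteration, let $\|A_0-A_*\|\le\rho_*/4$, and allow an arbitrary Hankel error of norm at most $\rho_*$ in each step. By (\ref{descent}) we have $\rho(A_j)\le(j+2)\rho_*$, and so $\|A_j-A_*\|\le(j+3)^2\rho_*$. The halving time is therefore at least $e^{ck/2}-3$. More generally, any iteration in $\Ha$ that starts at $A_*$ and takes steps of length at most $\Theta\rho_*$ needs at least $e^{ck}/\Theta$ steps to halve the residual.

\section{Continuous methods}\label{cont}
We now consider arbitrary maps $\Phi:\C^n\to\E_k$. We use the normalized norms $|f|_p=(\frac1n\sum_t|f(t)|^p)^{1/p}$, which increase with $p$.

\begin{theorem}\label{t4}
Let $k\ge k_0$ and $n\ge2k+1$. Let $\Phi:\C^n\to\E_k$ be continuous and equal to the identity on $\E_k$. Then there are $f\in\C^n$ and $g\in\E_k$ such that
$$|f|_2\le Ck,\qquad|f-g|_\infty\le e^{-ck},\qquad|f-\Phi(f)|_1\ge\tfrac1{12}.$$
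In particular, if $1\le p\le\infty$ and a continuous map $\Phi:\C^n\to\E_k$ satisfies $|f-\Phi(f)|_p\le\Theta\min_{g\in\E_k}|f-g|_p$ for all $f$, then $\Theta\ge e^{ck}/12$.
\end{theorem}

The proof uses a ball of signals whose boundary lies in $\E_k$. The whole ball is exponentially close to $\E_k$, but it cannot be mapped continuously into $\E_k$, with the boundary fixed, unless some point is moved a long way.

\subsection{Rational functions on a grid}
As in \cite{DPP}, we pass from exponential sums to rational functions by a discrete Fourier transform. Let $\Omega$ consist of the $n$ points $z=e^{2\pi is/n}$ with $s\in\Z+k/2$ and $-n/2<s\le n/2$. The formulas
$$\phi(z)=\frac1n\sum_{t=0}^{n-1}f(t)z^{-t-1},\qquad f(t)=\sum_{z\in\Omega}\phi(z)z^{t+1}$$
are inverse to each other, and
\begin{equation}\label{norms}
\max_\Omega|\phi|\le|f|_1,\qquad|f|_2^2=\sum_\Omega|\phi|^2,\qquad|f|_\infty\le\sum_\Omega|\phi|.
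\end{equation}
For $\zeta\notin\Omega$, the transform of $\zeta^t$ is a nonzero multiple of $1/(z-\zeta)$. In the other direction, (\ref{rec}) says that $\sum_\Omega p(z)\phi(z)z^{t+1}=0$ for $0\le t<n-k$. Expanding $p\phi$ in the basis $1,z,\ldots,z^{n-1}$ on $\Omega$, we see that the transform of $f\in\E_k$ satisfies
\begin{equation}\label{rational}
p\phi=q\ \text{ on }\Omega,\qquad p\ne0,\quad\deg p\le k,\quad\deg q\le k-1.
\end{equation}

Put $s_0=(k+1)/2$, $\vartheta=\pi s_0/n\le\pi/3$ and $b(z)=(z-1)/(2\sin\vartheta)$. For $z=e^{2\pi is/n}\in\Omega$ and $y=|s|/s_0$ we have $|b(z)|=\sin(y\vartheta)/\sin\vartheta$. For $0\le y\vartheta\le\pi/2$, this function of $y$ is increasing and lies between $2y/\pi$ and $\pi y/2$. It equals one at $y=1$, and its derivative is at least $1/4$ for $y\le5/4$. It follows that
\begin{equation}\label{sep}
\big||b(z)|-1\big|\ge|y-1|/40.
\end{equation}
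Note that $|s|-s_0\in\Z+\frac12$. Thus $|b|<1$ at exactly $k+1$ points $z_0,\ldots,z_k$ of $\Omega$, and $|b|>1$ at the remaining $n-k-1\ge k$ points. At some point $z_*\in\Omega$ we have $|b(z_*)|\le1/2$.

\subsection{A thin family of signals}
For a probability measure $\mu$ on $\T$, define
$$\F_\mu(w)=\int\frac{d\mu(\xi)}{1-w\bar\xi},\qquad|w|\ne1,$$
and let $f_\mu$ be the sequence with transform $\phi_\mu=\F_\mu\circ b$. If $\mu$ has at most $k$ atoms, then $f_\mu\in\E_k$. Since $|\F_\mu(w)|\le1/||w|-1|$, (\ref{norms}) and (\ref{sep}) give $|f_\mu|_2\le Ck$ for every $\mu$. Inspection of the integrand shows that $\F_\mu(w)=1-\overline{\F_\mu(1/\bar w)}$ and that
\begin{equation}\label{real}
\re\F_\mu(w)\ge\tfrac23\quad(|w|\le\tfrac12),\qquad\re\F_\mu(w)\le\tfrac12\quad(|w|>1).
\end{equation}

\begin{lemma}\label{l4}
For every probability measure $\mu$ on $\T$, there is a probability measure $\nu$ with at most $k$ atoms such that $|f_\mu-f_\nu|_\infty\le e^{-ck}$.
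\end{lemma}
\begin{proof}
For $z\in\Omega$, let $a(z)$ be whichever of $b(z)$ and $1/\overline{b(z)}$ lies in the unit disc. Then $|a|\le\min(1,\pi/(2y))$, so $\sum_\Omega|a|^2\le Ck$. Let $E$ be the set of points of $\Omega$ with $|y-1|<1/10$. It has at most $k/2$ elements, and (\ref{sep}) gives $|a|\le400/401$ outside $E$.

Let $P$ be the monic polynomial of degree $k-1$ with zeros at $a(z)$, $z\in E$, and with its remaining $m\ge k/2-1$ zeros at the origin. Put $P^*(w)=w^{k-1}\overline{P(1/\bar w)}$, so that $B=P/P^*$ is a Blaschke product. By Section \ref{s3}, applied to $\mu/|P|^2$, there is a positive measure $\nu$ with at most $k$ atoms such that $\mu-\nu$ annihilates $\xi^j/|P(\xi)|^2$ for $|j|\le k-1$. It then annihilates $h/P=h\bar P/|P|^2$ for every polynomial $h$ of degree at most $k-1$. In particular, $\nu$ is a probability measure. For $|w|<1$ the function
$$\xi\mapsto\frac{1-B(w)/B(\xi)}{1-w\bar\xi}=\frac{\xi\big(P(\xi)-B(w)P^*(\xi)\big)}{(\xi-w)P(\xi)}$$
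is of the form $h/P$ on $\T$. Therefore
$$|\F_\mu(w)-\F_\nu(w)|=\Big|B(w)\int\frac{d(\mu-\nu)(\xi)}{B(\xi)(1-w\bar\xi)}\Big|\le\frac{2|B(w)|}{1-|w|}.$$
By the reflection formula, $|\phi_\mu(z)-\phi_\nu(z)|=|\F_\mu(a(z))-\F_\nu(a(z))|$. This vanishes on $E$ and is at most $C|a(z)|^m$ elsewhere. Summing over $\Omega$ and using (\ref{norms}), we get $|f_\mu-f_\nu|_\infty\le Ck(400/401)^{m-2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
For $x\in\partial\mathcal C$, let $\mu_x$ be the unique probability measure with moments $x$. By uniqueness and compactness, $\mu_x$ is weak-$*$ continuous in $x$. We extend it continuously to $\mathcal C$ by $\mu_{tx}=t\mu_x+(1-t)\mu_0$, $0\le t\le1$, where $\mu_0$ is normalized arc length. Let $\psi_x$ be the transform of $\Phi(f_{\mu_x})$.

Put $w_j=b(z_j)$. Let $V(x)\in\C^k$ be the vector whose $j$-th entry is the divided difference of the values $\psi_x(z_0),\ldots,\psi_x(z_j)$ at the nodes $w_0,\ldots,w_j$, for $1\le j\le k$. Then $V$ is continuous on $\mathcal C$, and we claim that it has a zero.

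For $x\in\partial\mathcal C$ and $0\le\theta\le1$, consider the divided differences
$$V_\theta(x)=\big(\F_{\mu_x}[\theta w_0,\ldots,\theta w_j]\big)_{j=1}^k.$$
They are continuous in $(\theta,x)$ by Cauchy's formula. We have $V_1=V$ on $\partial\mathcal C$, because $\Phi$ fixes $f_{\mu_x}$ there. We have $V_0(x)=x$, because the Taylor coefficients of $\F_\mu$ are the moments of $\mu$. If $V_\theta(x)=0$, then $\F_{\mu_x}$ takes some value $k+1$ times, counted with multiplicity. This is impossible, since $\F_{\mu_x}$ is a nonconstant rational function of degree at most $k$. Hence $V|_{\partial\mathcal C}$ is homotopic in $\C^k\setminus\{0\}$ to the inclusion, which has degree one. The claim follows.

Fix $x$ with $V(x)=0$, and put $f=f_{\mu_x}$, $\phi=\phi_{\mu_x}$ and $\psi=\psi_x$. Then $\psi$ has the same value $v$ at $z_0,\ldots,z_k$. If $v=0$, then $|\phi(z_*)-\psi(z_*)|\ge2/3$ by (\ref{real}). Suppose that $v\ne0$, and write $p\psi=q$ as in (\ref{rational}). The polynomial $q-vp$ has $k+1$ zeros, so $q=vp$. Thus $\deg p\le k-1$, and $\psi=v$ at all but at most $k-1$ points of $\Omega$. In particular $\psi(z)=v=\psi(z_*)$ for some $z\in\Omega$ with $|b(z)|>1$. But $\re(\phi(z_*)-\phi(z))\ge1/6$ by (\ref{real}).

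In both cases $\max_\Omega|\phi-\psi|\ge1/12$, and (\ref{norms}) gives $|f-\Phi(f)|_1\ge1/12$. Lemma \ref{l4} supplies $g$. The last statement follows, since a map with a finite approximation factor is the identity on $\E_k$.
\end{proof}

For $n=2N-1$ we have $cN|h|_1/\sqrt{\log N}\le\|Hh\|\le N|h|_\infty$. In the Frobenius norm, the approximation factor of a continuous method is therefore at least $e^{ck}/\sqrt{\log N}$. Theorem \ref{t4} does not imply Theorem \ref{t1}, because $P_{\Ra_k}$ is discontinuous where $\sigma_k=\sigma_{k+1}>0$. The case $k=N-1$ in Section \ref{zero} shows that such discontinuities can remove the exponential loss, and Theorem \ref{t1} shows that they need not.

\section{Conclusions}
No bound for Cadzow's method that holds for all data and all matrix sizes can be subexponential in $k$, whether it concerns the halving time or the error ratio. For even $N$ and $k=N-2$, the exact exponents are $8\mathsf G/\pi$ and $4\mathsf G/\pi$. An exponential loss of accuracy is also unavoidable for every continuous method that returns at most $k$ exponentials.

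These results are compatible with the good performance observed in \cite{ACI} at moderate noise levels. Since $\langle P_\Ha R(A),A\rangle=\rho(A)^2$ and $\|A_j\|$ is nonincreasing, (\ref{descent}) bounds the halving time by $1+12\|A_0\|^2/\rho(A_0)^2$. Exponentially slow convergence can therefore occur only at high relative accuracy. The signal in Theorem \ref{t1} attains this bound up to a constant factor.

Two questions remain open. We have proved an exponential error ratio for Cadzow's method itself only when $k=N-2$, and we do not know whether it occurs when $N$ is much larger than $k$. We also do not know whether small random perturbations lead to a polynomial halving time for square matrices. For rectangular matrices, Theorem \ref{t3} shows that they do not.

\section{Appendix; orbits near an almost fixed point}
The argument is a finite-time version of the Lyapunov--Perron method.

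\begin{proof}[Proof of Lemma \ref{l3}]
Let $G\in\To$ with $\|G\|\le1/2$. Then $k$ eigenvalues of $T+G$ have modulus at least $3$, and the others have modulus at most $2$. Hence
$$R(T+G)=\frac1{2\pi i}\oint_{|z|=5/2}z(z-T-G)^{-1}\,dz.$$
On the contour, $K_z=(z-T)^{-1}$ has operator norm at most $1$, and $(z-T-G)^{-1}$ has operator norm at most $2$. The identity
$$(z-T-G)^{-1}=K_z+K_zGK_z+K_zGK_zG(z-T-G)^{-1}$$
gives
$$\|R(T+G)-R(T)-\mathcal LG\|\le13\|G\|^2,\qquad\mathcal LG=\frac1{2\pi i}\oint_{|z|=5/2}zK_zGK_z\,dz.$$
In an eigenbasis of $T$, the map $\mathcal L$ is entrywise multiplication by a real symmetric matrix. Thus $\mathcal B=\mathrm{Id}-P_\To\mathcal L$ is self-adjoint on $\To$. For $G_j=T_j-T$ the iteration becomes
\begin{equation}\label{lin}
G_{j+1}=\mathcal BG_j+h(G_j),\qquad\|h(G)\|\le\epsilon+13\|G\|^2,
\end{equation}
where $h$ is continuous for $\|G\|\le1/2$.

Let $\Pi_1$ and $\Pi_2$ be the spectral projections of $\mathcal B$ for the eigenvalues of modulus at most one and greater than one, respectively. Put $\ell=\lfloor1/(14\sqrt\epsilon)\rfloor$. On the set of sequences $(G_0,\ldots,G_\ell)$ in $\To$ with $\|G_j\|\le\sqrt\epsilon$, define
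$$G_j'=\sum_{0\le m<j}\mathcal B^{j-1-m}\Pi_1h(G_m)-\sum_{j\le m<\ell}\mathcal B^{j-1-m}\Pi_2h(G_m),$$
where the negative powers are taken on the range of $\Pi_2$. There are $\ell$ terms, each of norm at most $14\epsilon$, so $\|G_j'\|\le\sqrt\epsilon$. By Brouwer's theorem the map has a fixed point. Since $G_{j+1}'-\mathcal BG_j'=h(G_j)$ for $j<\ell$, this fixed point satisfies (\ref{lin}).
\end{proof}

\begin{thebibliography}{99}
\bibitem{AC} F. Andersson and M. Carlsson. Alternating projections on nontangential manifolds. \emph{Constr. Approx.}, 38:489--525, 2013.
\bibitem{ACI} F. Andersson, M. Carlsson and P.-A. Ivert. A fast alternating projection method for complex frequency estimation. arXiv:1107.2028, 2011.
\bibitem{Beckermann} B. Beckermann. The condition number of real Vandermonde, Krylov and positive definite Hankel matrices. \emph{Numer. Math.}, 85:553--577, 2000.
\bibitem{BT} B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. \emph{SIAM J. Matrix Anal. Appl.}, 38:1227--1248, 2017.
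\bibitem{Boyd} D. W. Boyd. Two sharp inequalities for the norm of a factor of a polynomial. \emph{Mathematika}, 39:341--349, 1992.
\bibitem{Cadzow} J. A. Cadzow. Signal enhancement -- a composite property mapping algorithm. \emph{IEEE Trans. Acoust. Speech Signal Process.}, 36:49--62, 1988.
\bibitem{CFP} M. T. Chu, R. E. Funderlic and R. J. Plemmons. Structured low rank approximation. \emph{Linear Algebra Appl.}, 366:157--172, 2003.
\bibitem{DeMoor} B. De Moor. Total least squares for affinely structured matrices and the noisy realization problem. \emph{IEEE Trans. Signal Process.}, 42:3104--3113, 1994.
\bibitem{DPP} N. Derevianko, G. Plonka and M. Petz. From ESPRIT to ESPIRA: estimation of signal parameters by iterative rational approximation. \emph{IMA J. Numer. Anal.}, 43:789--827, 2023.
\bibitem{HR} G. Heinig and K. Rost. \emph{Algebraic Methods for Toeplitz-like Matrices and Operators}. Birkh\"auser, 1984.
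\bibitem{KKV} P. C. Kainen, V. K\r{u}rkov\'a and A. Vogt. Geometry and topology of continuous best and near best approximations. \emph{J. Approx. Theory}, 105:252--262, 2000.
\bibitem{KS} S. Karlin and W. J. Studden. \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, 1966.
\bibitem{KPP} H. Knirsch, M. Petz and G. Plonka. Optimal rank-1 Hankel approximation of matrices: Frobenius norm, spectral norm, and Cadzow's algorithm. arXiv:2004.11099, 2020.
\bibitem{LM} A. S. Lewis and J. Malick. Alternating projections on manifolds. \emph{Math. Oper. Res.}, 33:216--234, 2008.
\bibitem{Rjutin} C. S. Rjutin. Uniform continuity of generalized rational approximations. \emph{Math. Notes}, 71:236--244, 2002.
\bibitem{Tsarkov} I. G. Tsar'kov. Continuous $\varepsilon$-selection. \emph{Sb. Math.}, 207:267--285, 2016.
\bibitem{ZL} Z. Zhu and X. Li. Convergence analysis of alternating projection method for nonconvex sets. arXiv:1802.03889, 2018.
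\end{thebibliography}

\end{document}
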